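# Moderate deviations and central limit theorems for suprema over arbitrary bounded classes, at almost all sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n$ be the supremum, over a uniformly bounded class, of the empirical means of an i.i.d. sample or of its $U$-statistics of a fixed order. We assume only that $M_n$ is measurable, so the class need not be Glivenko–Cantelli. Outside a set of sample sizes with $\sum 1/n<\infty$, every limit law of $\sqrt n(M_n-\mathbb EM_n)$ is the image of a Gaussian law under a convex function. Suppose also that $\lim\mathbb EM_n$ is differentiable as a function of the underlying law. Then, outside the same set, $M_n$ satisfies the central limit theorem and the moderate deviation principle at every scale. It also obeys a law of the iterated logarithm in the sense of logarithmic measure. An example shows that exceptional sets of this size are unavoidable. Without differentiability we obtain moderate deviation estimates, for each monotone scale, on a set of density one. Some of the results extend to unbounded classes under moment conditions.

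*Key words and phrases.* Empirical processes, $U$-processes, moderate deviations, central limit theorem, law of the iterated logarithm.

## 1. Introduction and main results

Let $X_1,X_2,\dots$ be independent points of a standard Borel space $E$ with common law $\mu$, and write $L_n(f)=n^{-1}\sum_{i\le n}f(X_i)$. By a *scale* we mean a sequence $\lambda(n)\ge1$ such that
$$\beta_n:=\lambda(n)/\sqrt n\to0.\tag{1.1}$$
The scale $\lambda\equiv1$ belongs to the central limit theorem (CLT). Scales tending to infinity belong to the moderate deviation principle (MDP), that is, the large deviation principle with speed $\lambda^2(n)$.

For a class $\mathfrak F$ of $[0,1]$-valued functions and $\lambda(n)\uparrow\infty$, Wu [17] determined when $(L_n-\mu)/\beta_n$ satisfies the MDP in $\ell_\infty(\mathfrak F)$. It does so exactly when $\mathfrak F$ is totally bounded in $L^2(\mu)$ and $\|L_n-\mu\|_{\mathfrak F}/\beta_n\to0$ in probability. See also Ledoux [14] and Arcones [1].

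A main use of such theorems is to describe $\sup_fL_n(f)$ or $\|L_n-\mu\|_{\mathfrak F}$. These statistics make sense for every class, including those for which even the uniform law of large numbers fails. This paper describes their fluctuations in that generality.

The existing methods need information on the class. The delta method ([15], [11]) starts from a limit theorem for the whole process, such as those of [17] or, for $U$-processes, [2]. The Gaussian couplings of [6] and [5] require entropy bounds. Closest to our point of view, del Barrio and Loubes [7] centered the quadratic transportation cost at its mean and obtained a CLT beyond the Donsker range, using the stability of transport potentials. For general classes, concentration inequalities give upper bounds on the fluctuations [4], and Talagrand [16] described how the uniform law can fail. We know of no earlier CLT or MDP for general classes without the Glivenko–Cantelli property.

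We treat $U$-processes at the same time. Fix $r\ge1$ and a nonempty class $\mathfrak F$ of symmetric functions on $E^r$. For $n\ge r$ and $x\in E^n$, put
$$M(x)=\sup_{f\in\mathfrak F}\binom nr^{-1}\sum_{|I|=r}f(x_I),\qquad M_n=M(X_1,\dots,X_n),\qquad H(n)=\mathbb EM_n .$$
For $r=1$ we have $M_n=\sup_fL_n(f)$. Until Section 3 our only assumption is

**(H)** $\quad 0\le f\le1$ for all $f\in\mathfrak F$, and $M$ is Borel on each $E^n$.

The sequence $H(n)$ is nonincreasing, whatever the law (Lemma 2). Hence
$$\Phi(\nu)=\lim_{k\to\infty}\int M\,d\nu^{\otimes k}$$
exists for every law $\nu$. Put $\alpha=\Phi(\mu)$. A function is called *centered* if its $\mu$-integral is zero. Let $K$ be the set of centered $g$ with $\|g\|_\infty\le r$ such that
$$\Phi((1+u)\mu)\ge\alpha+\mu(ug)-3r^2\|u\|_\infty^2\quad\text{for all centered $u$ with }\|u\|_\infty\le\tfrac14 .\tag{1.2}$$
This convex set of subgradients is always nonempty and *compact* in $L^2(\mu)$ (Lemma 3). That fact replaces the total boundedness in [17]. Put $\sigma=\max_{g\in K}\|g\|_2$.

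We call $\Phi$ *differentiable at $\mu$* if $t\mapsto\Phi((1+tu)\mu)$ is differentiable at $0$ for every bounded centered $u$. In that case (1.2) shows that $K=\{g\}$ and that the derivative is $\mu(ug)$. We call $g$ the gradient.

The convergence in probability in [17] is replaced by a condition on the increments of $H$. For large $n$, let
$$\Delta(n)=\max_{\sqrt n\le l\le n/2}\ \frac nl\,[H(n-l)-H(n+l)].\tag{1.3}$$
An infinite set $D$ of integers is *steady* if $\Delta(n)\to0$ along $D$. A set $A$ is *thin* if $\sum_{n\in A}1/n<\infty$. Thin sets have density zero. *There is always a steady set with thin complement* (Lemma 1).

**Theorem 1.** *Assume (H), and let $\Phi$ be differentiable at $\mu$ with gradient $g$. Let $D$ be steady. Then for every scale and every $t>0$,*
$$\lim_{n\in D}\ \lambda^{-2}(n)\log\mathbb P\big(|M_n-H(n)-L_n(g)|>t\beta_n\big)=-\infty.\tag{1.4}$$
*In particular, along $D$:*

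(i) *$\sqrt n\,(M_n-H(n))$ converges in law to $N(0,\sigma^2)$;*

(ii) *if $\lambda(n)\to\infty$, then $(M_n-H(n))/\beta_n$ satisfies the MDP with rate function $t^2/2\sigma^2$ (read as $0$ at $0$ and $+\infty$ elsewhere if $\sigma=0$).*

Without differentiability, the linear statistic is replaced by a maximum of finitely many.

**Theorem 2.** *Assume (H), and let $\lambda$ be a nondecreasing scale. There is a set $D$ of density one with the following property, and if $\lambda\equiv1$ every steady set has it. For each $\varepsilon\in(0,1)$ there are a finite set $G$ of bounded centered functions, each within $L^2$-distance $\varepsilon$ of $K$, and constants $c_n(g)$, such that for all large $n\in D$,*
$$\mathbb P\Big(\big|M_n-\max_{g\in G}[L_n(g)+c_n(g)]\big|>\varepsilon\beta_n\Big)\le e^{-\lambda^2(n)/\varepsilon}.\tag{1.5}$$
*Moreover:*

(i) *The sequence $\sqrt n\,(M_n-H(n))$ is tight. Each of its limit laws along a steady set is the law of $q(\xi)$, where $\xi$ is standard normal and $q$ is convex, nondecreasing and $\sigma$-Lipschitz.*

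(ii) *If $\lambda(n)\to\infty$, every infinite subset of $D$ contains a sequence along which $(M_n-H(n))/\beta_n$ satisfies the MDP with a good rate function of the form*
$$J(t)=\inf\Big\{\tfrac12\|u\|_2^2:\ \sup_{g\in K}[\mu(ug)+c(g)]=t\Big\},$$
*where $c:K\to[-\infty,0]$ has maximum $0$.*

Call $t$ an *essential limit point* of a real sequence $(t_n)$ if, for every neighborhood $O$ of $t$, the set $\{n:t_n\in O\}$ is not thin.

**Corollary 3.** *Assume (H), and let $\Phi$ be differentiable at $\mu$. Almost surely, the set of essential limit points of $\sqrt{n/(2\log\log n)}\,(M_n-H(n))$ is $[-\sigma,\sigma]$.*

**Remarks.**

(i) For a countable class of Borel functions with values in $[0,1]$, the statistic $\|L_n-\mu\|_{\mathfrak F}$ equals $2M_n-1$ for the class $\{(1\pm(f-\mu(f)))/2\}$. Other cases with $r=1$ are the clique number of the sample in a Borel graph and the length of the longest increasing subsequence of a planar sample, both divided by $n$. For the latter, Dubach [9] obtained the law of large numbers and large deviation estimates.

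(ii) *The exceptional set is needed.* Let $r=1$, let $\mu$ be uniform on $[0,1]$, and let $B=[0,\frac12]$. Take $\varepsilon_k>0$ with $\sum\varepsilon_k\le1$ and $\varepsilon_k\ge2^{-k/4}$ eventually. Put $e_k=\sum_{l\ge k}\varepsilon_l$ and
$$\mathfrak F=\{\tfrac12(1+e_k)1_A:\ k\ge1,\ A\subset B,\ \#A\le2^k\}.$$
If $S_n$ counts the sample points in $B$, then $2nM_n=\sup_k(1+e_k)\min(S_n,2^k)$ almost surely. Hence $\Phi(\nu)=\nu(B)/2$ for $\nu\ll\mu$, and Theorem 1 applies with $\sigma=1/4$.

However, this supremum is constant for $2^k\le S_n\le2^k(1+\varepsilon_k/2)$. So $M_n$ equals a constant with probability tending to one when $n/2^{k+1}\in[1+\varepsilon_k/8,\,1+3\varepsilon_k/8]$. The proportion of exceptional $n$ in the $k$th dyadic block can therefore eventually exceed any given summable sequence. Along $n=2^{k+1}$ the limit law is a translate of that of $\frac14\min(\xi,0)$, so the conclusion of Theorem 2(i) also fails there.

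(iii) If $n[H(n)-H(n+1)]\to0$, the set of all integers is steady. An example is the maximum cut. Take $r=2$, $\mu$ atomless and a symmetric Borel weight $w:E^2\to[0,1]$. Let $\mathfrak F$ consist of the kernels $w(x,x')1_{s(x)\ne s(x')}$, where $s:E\to\{\pm1\}$ is arbitrary. For an optimal cut $s$ of the first $n$ points, let
$$h(x)=\max_{e=\pm1}n^{-1}\sum_iw(x,X_i)1_{s(X_i)\ne e}.$$
Placing $X_{n+1}$ on the better side gives $H(n)-H(n+1)\le2[H(n)-\mathbb E\mu(h)]/(n+1)$. Now $L_n(h)\ge(1-1/n)M_n$. Also $\mathbb E|L_n(h)-\mu(h)|\to0$, as one sees by approximating $w$ in $L^1(\mu^{\otimes2})$ by step functions. Thus Theorems 1 and 2(i) apply without exceptional set.

(iv) Differentiability is typical. The functional $\Phi$ is Lipschitz in total variation, and a Lipschitz function on an open subset of a separable Banach space is Gâteaux differentiable off a Gaussian null set ([3], Chapter 6).

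## 2. Proofs of the main results

We give $E$ a compact metrizable topology that generates its $\sigma$-field. For an array $a=(a_I)$ indexed by the $r$-subsets of $[n]=\{1,\dots,n\}$, let $\langle a\rangle_A$ be its average over the $I\subset A$. Subsamples always have at least $r$ points. A limit point of the arrays $(f(x_I))_I$ along a maximizing sequence gives:

**(S)** *For every $x\in E^n$ and $A_0\subset[n]$, there is an array $a$ with entries in $[0,1]$ such that $\langle a\rangle_A\le M(x_A)$ for all $A\subset[n]$, with equality for $A=A_0$.*

This section uses only that $M$ is symmetric, Borel and satisfies (S). That will matter in Section 3.

**Lemma 1.** *There is a steady set with thin complement.*

*Proof.* By Lemma 2(i) below, $H$ is nonincreasing, so $\delta_k=H(2^{k-1})-H(2^{k+2})$ is summable. Apply the Hardy–Littlewood weak type inequality on $\mathbb Z$ to the numbers $H(j)-H(j+1)$, $2^{k-1}\le j<2^{k+2}$. It gives
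$$\#\{n\in[2^k,2^{k+1}):\Delta(n)>t\}\le C2^k\delta_k/t .$$
Choose $t_k\downarrow0$ with $\sum\delta_k/t_k<\infty$, and keep in the $k$th block those $n$ with $\Delta(n)\le t_k$. ∎

**Lemma 2.** *Let $x\in E^n$.*

(i) *For $r\le k\le n$, $M(x)$ is at most the average of $M(x_A)$ over the sets with $|A|=k$.*

(ii) *Deleting $m$ coordinates changes $M$ by at most $rm/n$. Replacing one coordinate changes it by at most $r/n$.*

(iii) *There is a Borel, permutation equivariant map $y:E^n\to[-r,r]^n$ with $\sum_iy_i=0$ such that, whenever $C\subset[n]$ and $|C^c|\ge r$,*
$$M(x_{C^c})\ge M(x)-\frac1n\sum_{i\in C}y_i(x)-2r^2\Big(\frac{|C|}n\Big)^2 .\tag{2.1}$$

*Proof.* Part (i) follows from (S) with $A_0=[n]$.

Let $I$ be a uniform random $r$-subset of $[n]$, and put $t=|C|/n$ and $k=|I\cap C|$. Every array with entries in $[0,1]$ satisfies $|\langle a\rangle_{[n]}-\langle a\rangle_{C^c}|\le\mathbb P(k>0)\le rt$. Using (S) with $A_0=[n]$ and with $A_0=C^c$ gives the first claim of (ii). For the second, regard the two samples as $n$-subsets of one sample of size $n+1$. The two averages then share all but a fraction $r/n$ of their terms.

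For (iii), take $a$ from (S) with $A_0=[n]$. Put $h=a-\langle a\rangle_{[n]}$ and $y_i=n\mathbb E[h_I1_{i\in I}]$. Then $|y_i|\le r$ and $\sum y_i=0$. Since $\mathbb Eh_I=0$,
$$\langle h\rangle_{C^c}+\frac1n\sum_{i\in C}y_i=\mathbb P(k>0)\langle h\rangle_{C^c}+\mathbb E[h_I(k-1_{k>0})].$$
The right side has modulus at most $(rt)^2+\mathbb E\binom k2\le2r^2t^2$, which proves (2.1). The admissible vectors $y$ thus form a nonempty polytope whose defining inequalities are Borel in $x$. Let $y(x)$ be its point of least Euclidean norm. ∎

By (ii) and a coupling, $\Phi$ is Lipschitz in total variation. By (ii) and the bounded differences inequality,
$$\mathbb P(|M_n-H(n)|>t)\le2e^{-2nt^2/r^2}.\tag{2.2}$$

The next lemma says that $y_i$ is, with overwhelming probability, close on average to a function of $X_i$ taken from a fixed finite list.

**Lemma 3.** *The set $K$ is nonempty and compact in $L^2(\mu)$. Let $\eta>0$, and let $G\subset K$ be a finite $\eta/2$-net of $K$ in $L^1(\mu)$. There is $c>0$ such that, for all large $n$,*
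$$\mathbb P\Big(\min_{g\in G}\frac1n\sum_{i\le n}|y_i(X_1,\dots,X_n)-g(X_i)|>\eta\Big)\le e^{-cn}.\tag{2.3}$$

*Proof.* The set $K$ is bounded and weakly closed. Let $g_j\to g$ weakly in $K$, and put $u_j=t(g_j-g)$ with $0<t\le1/(8r)$. For each $k$, the functions $(1+u_j)^{\otimes k}$ tend weakly to $1$. Hence $\limsup\Phi((1+u_j)\mu)\le\inf_kH(k)=\alpha$. Now (1.2), for $g_j$ and $u_j$, gives $\limsup\|g_j-g\|_2^2\le12r^4t$. Since $t$ is arbitrary, $K$ is compact.

Let $\mathcal W_k$ be a countable dense subset of $C(E^k)$. Consider this countable list of statistics of $x\in E^n$:

- $M(x)$;
- the empirical means of $w$ and of $|g-w|$, for $w\in\mathcal W_1$ and $g\in G$;
- the averages of $|M-w|$ over $k$-tuples of distinct indices, for $k\ge r$ and $w\in\mathcal W_k$.

Each has bounded differences of order $1/n$, and its mean converges. So it deviates from that limit by a fixed amount only with exponentially small probability. Call a deterministic sequence $x^n\in E^n$, with $n$ in an infinite set, *regular* if all these statistics converge to those limits.

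Regular sequences exist. If (2.3) fails for every $c$, a diagonal choice gives a regular sequence lying in the events of (2.3). It is therefore enough to prove the following claim.

*For a regular sequence, every weak limit $\pi$ of $n^{-1}\sum_i\delta_{(x_i^n,\,y_i(x^n))}$ is the image of $\mu$ under $x\mapsto(x,g(x))$ for some $g\in K$.*

Indeed, with $G$ omitted from the list, the claim shows that $K\neq\emptyset$. Also, for $g'\in G$, approximating $g'$ by elements of $\mathcal W_1$ gives $n^{-1}\sum|y_i-g'(x_i^n)|\to\|g-g'\|_1$ along the subsequence. For some $g'$ this limit is at most $\eta/2$, so the sequence cannot lie in the events of (2.3).

To prove the claim, suppose first that $A_n\subset[n]$, that $|A_n|\ge n/3$, and that the empirical measure of $x^n_{A_n}$ tends weakly to $\nu$. Then $\nu\le3\mu$. By Lemma 2(i) and regularity, for $w\in\mathcal W_k$,
$$\limsup M(x^n_{A_n})\le\nu^{\otimes k}(w)+3^k\mu^{\otimes k}(|M-w|).$$
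Let $w\to M$ in $L^1(\mu^{\otimes k})$ and then let $k\to\infty$. We obtain
$$\limsup M(x_{A_n}^n)\le\Phi(\nu).\tag{2.4}$$

Write $\pi=\mu(dx)\pi_x(dy)$ and $g(x)=\int y\,\pi_x(dy)$. Then $g$ is centered and $|g|\le r$. Let $\chi:E\times[-r,r]\to[0,\frac12]$ be continuous, and put $t=\pi(\chi)$ and $\bar\chi(x)=\int\chi(x,y)\pi_x(dy)$. Put each index $i$ in a set $C_n$ independently, with probability $\chi(x_i^n,y_i)$. Almost surely $n^{-1}\sum_{i\in C_n}\delta_{(x_i^n,y_i)}\to\chi\pi$. Then (2.1) and (2.4) give
$$\Phi\Big(\frac{1-\bar\chi}{1-t}\,\mu\Big)\ge\alpha-\pi(\chi y)-2r^2t^2 .\tag{2.5}$$
Both sides are continuous in $\chi\in L^1(\pi)$, so (2.5) holds for all Borel $\chi$ with values in $[0,\frac12]$.

First take $\chi=t[1-(y-g(x))/(2r)]$ with $t\le\frac14$. Then $\bar\chi=t$, and (2.5) reads
$$0\ge\frac t{2r}\,\pi\big((y-g)^2\big)-2r^2t^2 .$$
Letting $t\downarrow0$ shows that $y=g(x)$ $\pi$-almost everywhere.

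Next take $\chi=t-(1-t)u$, where $u$ is centered and $t=\|u\|_\infty\le\frac14$. Then (2.5) gives $\Phi((1+u)\mu)\ge\alpha+(1-t)\mu(ug)-2r^2t^2$. As $|\mu(ug)|\le rt$, this implies (1.2). So $g\in K$. ∎

To pass from expectations to exponential bounds, [17] uses Talagrand's inequality. We use the following one. Representing a mildly tilted law as a choice among independent candidates is a familiar idea; compare the coupling in [12].

**Lemma 4.** *Let $X=(X_1,\dots,X_n)$ have independent coordinates, and let $X'$ be an independent copy. Let $X^I$ be $X$ with the coordinates in $I$ taken from $X'$. Let $0<\theta\le1$, and let $J\subset[n]$ contain each index independently with probability $\theta$, independently of $(X,X')$. If $W$ is Borel and changes by at most $1$ when one coordinate changes, then*
$$\log\mathbb Ee^{\theta W(X)}\le\theta\,\mathbb E\max_{I\subset J}W(X^I).$$

*Proof.* Let $w$ be a random variable with oscillation at most $1$, and let $w'$ be an independent copy. Since $e^t\le1+t+t^2$ for $|t|\le1$,
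$$\theta^{-1}\log\mathbb Ee^{\theta w}\le\mathbb Ew+\theta\operatorname{Var}w\le\mathbb Ew+\tfrac\theta2\mathbb E|w-w'|=(1-\theta)\mathbb Ew+\theta\,\mathbb E\max(w,w').$$
Let $\Gamma_i=\{X_i,X_i'\}$ if $i\in J$, and $\Gamma_i=\{X_i\}$ otherwise. Consider the operators $A_iw=\theta^{-1}\log\mathbb E_ie^{\theta w}$ and $B_iw=\mathbb E\max_{x_i\in\Gamma_i}w$, acting on the $i$th variable. They are monotone and preserve the bound on differences in the other variables. The display says that $A_i\le B_i$ on such functions. Hence
$$\theta^{-1}\log\mathbb Ee^{\theta W}=A_1\cdots A_nW\le B_1\cdots B_nW.$$
Moving all the expectations outside the maxima can only increase the last expression. ∎

We now stratify the sample. Fix a scale and put $b_n=n\beta_n$. Fix a Borel partition $\mathcal P=(E_1,\dots,E_d)$ with $p_j=\mu(E_j)>0$, and write $|\cdot|$ for the $\ell_1$-norm on $\mathbb R^d$.

For $N\in\mathbb N^d$, let $\mathbb P_N$ be the law of $|N|$ independent points of which $N_j$ have law $\mu(\cdot\mid E_j)$. Put $\Psi(N)=\mathbb E_NM$. Comparing $N$ and $N'$ with $N\vee N'$, we get from Lemma 2(ii)
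$$|\Psi(N)-\Psi(N')|\le r|N-N'|/\max(|N|,|N'|).\tag{2.6}$$
Extend $\Psi$ to real vectors by taking integer parts. Since $H(n)$ is the mean of $\Psi$ at the cell counts of the sample, (2.6) gives $\Psi(np)\to\alpha$. Define
$$\psi_n(z)=\frac{\Psi(np+b_nz)-\Psi(np)}{\beta_n}.$$
By (2.6), $|\psi_n(z)|\le C(1+|z|)$ wherever $\psi_n$ is defined. Also $|\psi_n(z)-\psi_n(z')|\le r|z-z'|+o(1)$ uniformly on bounded sets. So every subsequence has a further subsequence converging locally uniformly to a Lipschitz function. We call such a limit a *profile*.

For $g\in K$, let $\bar g\in\mathbb R^d$ be the vector of its cell averages, and put $g^{\mathcal P}=\sum_j\bar g_j1_{E_j}$. The set $V=\{\bar g:g\in K\}$ is compact and convex, and $v\cdot p=0$ for all $v\in V$.

If $N=np+O(b_n)$, an i.i.d. sample of size $|N|$ has counts $N$ with probability $e^{-o(n)}$. The event in (2.3) is symmetric, so for large $n$,
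$$\text{the event in (2.3), at size $|N|$, has $\mathbb P_N$-probability at most }e^{-cn/2}.\tag{2.7}$$

**Lemma 5.** *Let $\psi$ be a profile. For every $z$ there is $v\in V$ such that*
$$\psi(z')\ge\psi(z)+v\cdot(z'-z)\quad\text{whenever }z'\le z\text{ coordinatewise}.\tag{2.8}$$
*In particular, $s\mapsto\psi(z+sp)$ is nonincreasing. If this function is constant for every $z$, then (2.8) holds for all $z'$.*

*Proof.* Let $N=\lfloor np+b_nz\rfloor$. Let $v_{n,j}$ be the common value of $\mathbb E_Ny_i$ over the indices $i$ of cell $j$. For $N'=\lfloor np+b_nz'\rfloor\le N$, inequality (2.1) gives
$$\Psi(N')\ge\Psi(N)-v_n\cdot(N-N')/|N|-O(\beta_n^2).$$
Use (2.7) with arbitrarily small $\eta$, together with the law of large numbers in each cell for the finitely many $g\in G$. It follows that the distance to $V$ of the vector of empirical cell averages of $y$ tends to $0$ in $\mathbb P_N$-probability. This vector is bounded and has mean $v_n$, and $V$ is convex. So $v_n$ has a limit point $v\in V$, and (2.8) follows.

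The monotonicity follows from $v\cdot p=0$. For the last claim, apply (2.8) to $z'-sp$ with $s$ large. ∎

Call an infinite set $D$ *flat*, for the given scale and partition, if every profile obtained along a subsequence of $D$ is constant on all lines parallel to $p$.

**Lemma 6.** (i) *If $\lambda\equiv1$, every steady set is flat.*

(ii) *If $K=\{g\}$, then for any scale the only profile along a steady set is $z\mapsto\bar g\cdot z$. In particular, steady sets are flat.*

(iii) *Given a nondecreasing scale and countably many partitions, some set of density one is flat for all of them.*

*Proof.* Let $\psi$ be a profile along a steady set. We may assume that $1/\lambda(n)\to\rho\in[0,1]$ along the subsequence. Fix $s\ge1$ and put $l=\lceil sb_n\rceil$. Write the counts of an i.i.d. sample of size $n\pm l$ as $np+b_n\zeta_n^\pm$. The vectors $\zeta_n^\pm$ are bounded in $L^2$ and tend in law to $\rho\Gamma\pm sp$. Here $\Gamma$ is a centered Gaussian vector whose support is the hyperplane $\sum z_j=0$. Therefore
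$$\mathbb E[\psi(\rho\Gamma-sp)-\psi(\rho\Gamma+sp)]=\lim\frac{H(n-l)-H(n+l)}{\beta_n}=0 .$$
The integrand is continuous, and nonnegative by Lemma 5. Thus $\psi$ is constant on every line parallel to $p$ that meets the support of $\rho\Gamma$. If $\rho=1$, these are all the lines parallel to $p$. This proves (i).

For any $\rho$, we have found that $\psi(sp)=\psi(0)=0$ for all real $s$. If $K=\{g\}$, then by (2.8) the function $\psi(z)-\bar g\cdot z$ is nonincreasing in each coordinate. Every $z$ lies between $-sp$ and $sp$ for large $s$, so this function vanishes. This proves (ii).

For (iii), let $B_n$ be the largest power of $2$ not exceeding $b_n$. Fix a partition and $z\in\mathbb Q^d$, and put
$$e_n=\frac n{B_n}\big[\Psi(np+B_nz)-\Psi((n+B_n)p+B_nz)\big].$$
By Lemma 5, $\liminf e_n\ge0$. Split $[T,2T)$ into maximal intervals $[n_1,n_2)$ on which $B_n$ has a constant value $B$. With $a(n)=\Psi(np+Bz)$, telescoping and (2.6) give
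$$\sum_{n_1\le n<n_2}\frac{e_n}n=\frac1B\sum_{0\le i<B}[a(n_1+i)-a(n_2+i)]=\Psi(n_1p)-\Psi(n_2p)+O(B/T).$$
Since $b_n$ is nondecreasing, the values $B$ on different intervals are distinct powers of $2$. Their sum is therefore at most $2b_{2T}$, and
$$\sum_{T\le n<2T}e_n/n=\Psi(Tp)-\Psi(2Tp)+O(\beta_{2T})\to0 .$$
It follows that the Cesàro means of $|e_n|$ tend to $0$.

Enumerate the countably many sequences so obtained as $e^{(i)}$. The Cesàro means of $\sum_i2^{-i}\min(|e_n^{(i)}|,1)$ tend to $0$. Hence all the $e^{(i)}$ tend to $0$ along a single set $D$ of density one.

Let $\psi$ be a profile along $D$. We may assume that $B_n/b_n\to\rho\in[\frac12,1]$. Then $\psi(\rho z)=\psi(\rho z+\rho p)$ for rational $z$, and so for all $z$. On each line parallel to $p$, the function $\psi$ is thus periodic and monotone, and hence constant. ∎

We come to the key estimate. Write the cell counts of $X_1,\dots,X_n$ as $np+b_n\zeta_n$.

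**Lemma 7.** *For each $\varepsilon\in(0,1)$ there are a partition $\mathcal P=\mathcal P_\varepsilon$ and a number $R$, neither depending on the scale, with the following properties. First, $\|g-g^{\mathcal P}\|_2\le\varepsilon$ for all $g\in K$. Second, if $D$ is flat, then for all large $n\in D$,*
$$\mathbb P\Big(|\zeta_n|>R\ \text{ or }\ |M_n-\Psi(np)-\beta_n\psi_n(\zeta_n)|>\tfrac\varepsilon2\beta_n\Big)\le e^{-\lambda^2(n)/\varepsilon}.\tag{2.9}$$

*Proof.* Put
$$s=\frac{2r}\varepsilon\Big(\frac1\varepsilon+3\Big),\qquad\tau=\frac1{7s^2},\qquad\eta=\tfrac14e^{-2/\tau}.$$
Let $G_0\subset K$ be a finite $\eta/2$-net in $L^1$. Choose $\mathcal P$ so that $\|g-g^{\mathcal P}\|_\infty\le\tau$ for all $g\in G_0$. Then every $g\in K$ satisfies $\|g-g^{\mathcal P}\|_2^2\le2r(\eta+\tau)\le\varepsilon^2$.

Hoeffding's inequality, applied to each union of cells, gives $\mathbb P(|\zeta_n|>R)\le2^de^{-R^2\lambda^2/2}$. Choose $R$ so that this is at most $\frac12e^{-\lambda^2/\varepsilon}$ for all $\lambda\ge1$. After conditioning on the counts, it remains to prove the following. For any sequence $N=np+O(b_n)$ with $|N|=n$, and all large $n\in D$,
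$$\mathbb P_N\big(|M-\Psi(N)|>\tfrac\varepsilon2\beta_n\big)\le\tfrac12e^{-\lambda^2/\varepsilon}.\tag{2.10}$$

*Step 1: the values of $y$ on a small marked set.* Let $N'=np+O(b_n)$ and $n'=|N'|$. Let $C$ be a fixed set of $m$ indices, of which $\ell_j\le2mp_j$ belong to cell $j$. We claim that, for large $n$,
$$\mathbb P_{N'}\Big(\min_{g\in G_0}\sum_{i\in C}|y_i-g^{\mathcal P}(X_i)|>3r\tau m\Big)\le e^{-m}+e^{-cn/2}.\tag{2.11}$$

Let $g$ be the first element of $G_0$ minimizing $\sum_{i\le n'}|y_i-g(X_i)|$, and put $\rho_i=|y_i-g(X_i)|/(2r)\in[0,1]$. By (2.7), we have $\sum\rho_i\le\eta n'$ outside an event of probability at most $e^{-cn/2}$.

The $\rho_i$ are exchangeable within cells. So we may replace $C$ by a uniform random set with the same counts, independent of the sample. Fix a sample with $\sum\rho_i\le\eta n'$. Since $N'_j\ge n'p_j/2$, the mean of $\sum_C\rho_i$ is at most $4\eta m$. Exponential moments of sums sampled without replacement are bounded by those with replacement ([13], Theorem 4). Hence, averaging over $C$,
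$$\mathbb E\exp\Big(\frac2\tau\sum_{i\in C}\rho_i\Big)\le\exp\big(e^{2/\tau}\,4\eta m\big)=e^m .$$
So $\sum_C\rho_i>\tau m$ with probability at most $e^{-m}$. Since $|g-g^{\mathcal P}|\le\tau$, this proves (2.11).

*Step 2: resampling.* Use the notation of Lemma 4, with $X\sim\mathbb P_N$ and $\theta=s\beta_n$. We claim that, along $D$ and for either sign,
$$\mathbb E\max_{I\subset J}\pm[M(X^I)-\Psi(N)]\le(6r\tau s+o(1))\beta_n .\tag{2.12}$$

Let $\ell$ be the vector of counts of $J$, and put $m=|J|$. Then $\mathbb E|\ell-sb_np|=o(b_n)$. So for some $\delta_n\to0$, the set $J$ is *typical*, meaning that $|\ell-sb_np|\le\delta_nb_n$, with probability tending to one. We always have $|M(X^I)-M(X)|\le rm/n$, and $\mathbb Em^2=O(b_n^2)$. Hence the atypical $J$ contribute $o(\beta_n)$ to (2.12).

Fix a typical $J$. The estimates that follow are uniform in $J$. We have $m\sim sb_n$, and $\bar g\cdot\ell=o(b_n)$ for all $g\in G_0$.

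Each $X^I$ has law $\mathbb P_N$. Apply (2.11) with $C=J$ to each of these $2^m$ samples. The total exceptional probability is at most $2^m(e^{-m}+e^{-cn/2})$, which tends to $0$. Off the exceptional event, (2.1) gives
$$\max_{I\subset J}M(X^I)\le M(X_{J^c})+(3r\tau s+o(1))\beta_n .$$

Next let $\tilde X=(X,X'_J)$, which has law $\mathbb P_{N+\ell}$. Apply (2.11) once, marking the $2m$ points $X_i,X_i'$ with $i\in J$. Each $X^I$ arises from $\tilde X$ by deleting marked points with counts $\ell$. So, with probability tending to one, (2.1) gives
$$\min_{I\subset J}M(X^I)\ge M(\tilde X)-(6r\tau s+o(1))\beta_n .$$

On the exceptional events, $M(X^I)$ still differs from $M(X_{J^c})$ and from $M(\tilde X)$ by $O(\beta_n)$. Both displays therefore hold in expectation. Finally, the means of $M(X_{J^c})$ and $M(\tilde X)$ are $\Psi(N-\ell)$ and $\Psi(N+\ell)$. Because $D$ is flat, both equal $\Psi(N)+o(\beta_n)$. This proves (2.12).

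*Step 3: conclusion.* Apply Lemma 4 to $W=\pm n[M-\Psi(N)]/r$. By (2.12),
$$\log\mathbb E_Ne^{\theta W}\le(6\tau s^2+o(1))\lambda^2\le\lambda^2$$
for large $n\in D$. By Markov's inequality, the left side of (2.10) is at most
$$2\exp\Big(\lambda^2-\frac{s\varepsilon}{2r}\lambda^2\Big)=2e^{-2\lambda^2}e^{-\lambda^2/\varepsilon}\le\tfrac12e^{-\lambda^2/\varepsilon}.\qquad∎$$

**Proof of Theorem 1.** Fix $t>0$ and $\varepsilon<\min(t,1)$, and use the partition $\mathcal P_\varepsilon$. By Lemma 6(ii), $D$ is flat and $\psi_n(z)\to\bar g\cdot z$ locally uniformly along $D$. The vectors $\zeta_n$ have mean zero and are bounded in $L^2$. Hence
$$H(n)=\Psi(np)+\beta_n\mathbb E\psi_n(\zeta_n)=\Psi(np)+o(\beta_n).$$
Also $\beta_n\,\bar g\cdot\zeta_n=L_n(g^{\mathcal P})$. Combine (2.9) with Bernstein's inequality for $L_n(g-g^{\mathcal P})$. For large $n\in D$ this gives
$$\mathbb P\big(|M_n-H(n)-L_n(g)|>2t\beta_n\big)\le e^{-\lambda^2/\varepsilon}+2e^{-t^2\lambda^2/(3\varepsilon^2)} .$$
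Letting $\varepsilon\to0$ proves (1.4). Statements (i) and (ii) follow from the CLT and the MDP for $L_n(g)$. ∎

**Proof of Theorem 2.** It suffices to consider $\varepsilon=1/j$ with $j\ge2$. By Lemma 6(iii), some set $D$ of density one is flat for all the partitions $\mathcal P_{1/j}$. If $\lambda\equiv1$, every steady set is flat for them by Lemma 6(i).

Let $V_0\subset V$ be a finite $\varepsilon/(8R)$-net of $V$ in the maximum norm. By the last claim of Lemma 5, a profile $\psi$ along $D$ has at each point a supporting affine function with slope in $V$. Therefore, for $|z|\le R$,
$$0\le\psi(z)-\max_{v\in V_0}\Big[v\cdot z+\inf_{|z'|\le R}(\psi(z')-v\cdot z')\Big]\le\varepsilon/4 .$$
By compactness, the same holds for $\psi_n$ and all large $n\in D$, with $\varepsilon/2$ in place of $\varepsilon/4$. Take $G=\{\sum_iv_i1_{E_i}:v\in V_0\}$, and note that $\beta_n\,v\cdot\zeta_n=L_n(\sum_iv_i1_{E_i})$. Now (1.5) follows from (2.9).

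For the rest of the proof, put $Y_n=(M_n-H(n))/\beta_n$ and $c_n'(g)=(c_n(g)-H(n))/\beta_n$.

(i) Take $\lambda\equiv1$. Tightness follows from (2.2). Suppose that $Y_n\to Y$ in law along a subsequence of a steady set. By (1.5) and tightness, $\max_Gc_n'(g)$ is bounded. We may thus assume that $c_n'(g)\to c(g)\in[-\infty,\infty)$, with at least one limit finite.

By the CLT, the law of $Y$ is within Prokhorov distance $\varepsilon$ of that of $Y^\varepsilon=\max_G[B(g)+c(g)]$. Here $B$ is the centered Gaussian process with covariance $\mu(gg')$. The variable $Y^\varepsilon$ is a convex $(\sigma+\varepsilon)$-Lipschitz function of a standard Gaussian vector. It has the law of $q_\varepsilon(\xi)$, where
$$q_\varepsilon(a)=\inf\{t:\mathbb P(Y^\varepsilon\le t)\ge\mathbb P(\xi\le a)\}.$$
Ehrhard's inequality [10] states that the normal quantile of the Gaussian measure of a convex set is concave under Minkowski combinations. Applied to the sublevel sets of $Y^\varepsilon$, it shows that $q_\varepsilon$ is convex. The Gaussian isoperimetric inequality shows that $q_\varepsilon$ is $(\sigma+\varepsilon)$-Lipschitz. The medians $q_\varepsilon(0)$ stay bounded as $\varepsilon\to0$, so the Arzelà–Ascoli theorem provides $q$.

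(ii) Let $G_j$ and $c'_{n,j}$ correspond to $\varepsilon=1/j$. Both $Y_n$ and $L_n(g)/\beta_n$ tend to $0$ in probability. Hence (1.5) gives $\limsup_n|\max_{G_j}c'_{n,j}|\le1/j$. Pass to a subsequence along which $c'_{n,j}(g)\to c_j(g)\in[-\infty,1/j]$ for all $j$ and all $g\in G_j$. By Hoeffding's inequality, a term with $c_j(g)=-\infty$ attains the maximum in (1.5) only with superexponentially small probability. Therefore
$$\limsup_n\lambda^{-2}\log\mathbb P\Big(\big|Y_n-\max_{G_j}[L_n(g)/\beta_n+c_j(g)]\big|>2/j\Big)\le-j .\tag{2.13}$$

Move each $g\in G_j$ to a point $g^*\in K$ at distance at most $1/j$. Along a subsequence of $j$, the sets $\{(g^*,c_j(g)):g\in G_j\}$ converge in the Hausdorff topology to a compact set $\Sigma\subset K\times[-\infty,0]$. Put $c(g)=\sup\{c:(g,c)\in\Sigma\}$, with $\sup\emptyset=-\infty$. Then $\max c=0$. Moreover, uniformly on bounded sets of $L^2(\mu)$,
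$$\max_{G_j}[\mu(ug)+c_j(g)]\to\sup_K[\mu(ug)+c(g)].\tag{2.14}$$

The countable family $(L_n(g)/\beta_n)$, $g\in\bigcup_jG_j$, satisfies the classical MDP in the product topology. Its good rate function is $\inf\{\frac12\|u\|_2^2:\mu(ug)=x_g\text{ for all }g\}$. By (2.13), continuous functions of this family are exponentially good approximations of $Y_n$. By (2.14), these functions converge uniformly on the level sets of the rate function. These are the hypotheses of the extended contraction principle ([8], Theorem 4.2.23), whose conclusion is (ii). ∎

**Proof of Corollary 3.** Let $D$ be steady with thin complement, and let $\lambda^2(n)=2\log\log n$ for large $n$. By (1.4), the event $|M_n-H(n)-L_n(g)|>t\beta_n$ has probability at most $(\log n)^{-2}$ for large $n\in D$. Since $\sum n^{-1}(\log n)^{-2}<\infty$, the set of $n$ at which it occurs is almost surely thin, for every rational $t>0$. So it suffices to find the essential limit points of $L_n(g)/\beta_n$.

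By the Hartman–Wintner theorem, they lie in $[-\sigma,\sigma]$. Conversely, let $|t|\le\sigma$ and let $O$ be a neighborhood of $t$. By Strassen's functional law, the path $s\mapsto ts$ is a limit point of the normalized partial sum paths. So for some $\delta>0$ there are infinitely many $T$ such that $L_n(g)/\beta_n\in O$ for all $n\in[(1-\delta)T,T]$. The union of these intervals is not thin. ∎

## 3. Extension to the unbounded case

We now replace (H) by

**(H′)** $\quad M$ is Borel, and $|f(x_1,\dots,x_r)|\le F(x_1)\cdots F(x_r)$ for all $f\in\mathfrak F$, where $F\ge1$ is a finite Borel function with $\mu(F^2)<\infty$.

For $r=1$, this asks only for a square integrable envelope.

Property (S) now holds with arrays satisfying $|a_I|\le\prod_{i\in I}F(x_i)$. The array of least norm is Borel in $x$. Thus $H$ is bounded and nonincreasing, Lemma 1 remains valid, and $\Phi(\nu)$ is defined for every $\nu$ with bounded density.

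Replacing $x_i$ by $x_i'$ changes $M$ by at most
$$\frac rn\,[F(x_i)+F(x_i')]\,\bar F_i,\tag{3.1}$$
where $\bar F_i$ is the average of $\prod_{j\in I\setminus\{i\}}F(x_j)$ over the sets $I\ni i$. Changing the law of one coordinate at a time, we get
$$|\Phi(\nu)-\Phi(\nu')|\le C\,|\nu-\nu'|(F)\qquad\text{for }\nu,\nu'\le2\mu.\tag{3.2}$$

Truncating the functions would change the maximizers, so we average over the large points instead. If $F$ is essentially bounded, Section 2 applies after a null set is removed. Otherwise, fix $R\ge1$ and put $\Lambda=\mu(F\mid F>R)$. Obtain $\tilde x$ from $x$ by replacing each $x_i$ with $F(x_i)>R$ by an independent point of law $\mu(\cdot\mid F>R)$. Define
$$M^R(x)=\mathbb EM(\tilde x).$$
The arrays $\mathbb Ea_I(\tilde x)$ are bounded by $\Lambda^r$. They show that $(1+\Lambda^{-r}M^R)/2$ satisfies (S), so Theorems 1 and 2 apply to $M^R$.

Let $\mathcal G_R$ be the $\sigma$-field of Borel sets that contain $\{F>R\}$ or are disjoint from it. Then $M_n^R$ is the conditional expectation of $M_n$ given $\mathcal G_R^{\otimes n}$. Its mean is $H(n)$, so *the steady sets do not depend on $R$*. Its limit functional at $(1+u)\mu$ is $\Phi((1+u_R)\mu)$, where $u_R=\mu(u\mid\mathcal G_R)$.

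### 3.1. The central limit scale

**Theorem 4.** *Assume (H′), and let $D$ be steady. The sequence $\sqrt n(M_n-H(n))$ is tight, and each of its limit laws along $D$ is that of $q(\xi)$ with $q$ convex and nondecreasing.*

*If $\Phi$ is differentiable at $\mu$, its derivative is $u\mapsto\mu(ug)$ for a centered $g$ with $|g|\le CF$. In that case $\sqrt n\,(M_n-H(n)-L_n(g))\to0$ in probability along $D$.*

*Proof.* The Efron–Stein inequality [4], applied conditionally on $\mathcal G_R^{\otimes n}$, and (3.1) give
$$n\,\mathbb E(M_n-M_n^R)^2\le2r^2\mu(F^2)^{r-1}\mu(F^21_{F>R})=:\delta_R^2 .\tag{3.3}$$
Here $\delta_R\to0$ as $R\to\infty$, and tightness follows. By Theorem 2(i), each limit law along $D$ is a weak limit of laws of variables $q_R(\xi)$, with $q_R$ convex and nondecreasing. Quantile functions converge almost everywhere under weak convergence, so the limit has the same form.

If $\Phi$ is differentiable at $\mu$, so is the limit functional of $M^R$. Let $g_R$ be its gradient. By Theorem 1, along $D$,
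$$\sqrt n\,(M_n^R-H(n)-L_n(g_R))\to0\quad\text{in probability}.$$
Hence $\sqrt n(M_n^R-M_n^{R'})$ tends in law to $N(0,\|g_R-g_{R'}\|_2^2)$. By (3.3) and Fatou's lemma, $\|g_R-g_{R'}\|_2\le\delta_R+\delta_{R'}$. So $g_R$ converges in $L^2$ to a centered function $g$, and (3.3) gives the asserted linearization.

The derivative of $\Phi$ in the direction $u_R$ is $\mu(ug_R)$. By (3.2), the derivative in the direction $u$ is therefore $\mu(ug)$, and $|\mu(ug)|\le C\mu(|u|F)$ for all bounded centered $u$. Taking $u=w-\mu(w)$ with $w$ bounded, and using $F\ge1$, we get $|g|\le C'F$. ∎

### 3.2. Moderate deviation estimates

**Theorem 5.** *Let $r=1$. Assume (H′) with $\mu(e^{aF})<\infty$ for some $a>0$, and let $\Phi$ be differentiable at $\mu$. Then the conclusions of Theorem 1 hold along every steady set, and the conclusion of Corollary 3 holds. Here $g$ is the function of Theorem 4 and $\sigma=\|g\|_2$.*

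*Proof.* Given $\mathcal G_R^{\otimes n}$, reveal the points one at a time. This writes $n(M_n-M_n^R)$ as a sum of martingale differences $d_i$. We have $d_i=0$ if $F(X_i)\le R$, and $|d_i|\le F(X_i)+\Lambda$ otherwise.

Let $\omega(t)=t^2e^{at/4}$, which is convex on $\mathbb R_+$. By Jensen's inequality, $\mu(\omega(F+\Lambda)\mid F>R)\le\mu(\omega(2F)\mid F>R)$. Use $e^t\le1+t+t^2e^{|t|}$ for each difference, and then remove the conditioning. For $|\theta|\le a/4$ we obtain
$$\mathbb Ee^{\theta n(M_n-M_n^R)}\le(1+\theta^2\gamma_R)^n,\qquad\gamma_R=\mu(\omega(2F)1_{F>R}).$$
Here $\gamma_R\to0$ as $R\to\infty$.

The function $g-g_R$ is centered and has a finite exponential moment. So $\log\mu(e^{\theta(g-g_R)})\le\theta^2\|g-g_R\|_2^2$ for all small $|\theta|$.

Now fix $s>0$ and take $\theta=\pm s\beta_n$. Choose $R$ so that $s^2\gamma_R\le1$ and $s^2\|g-g_R\|_2^2\le1$. For large $n$, each of $|M_n-M_n^R|$ and $|L_n(g-g_R)|$ then exceeds $t\beta_n$ with probability at most $2e^{-(st-1)\lambda^2}$. Combine this with (1.4) for $M^R$, and let $s\to\infty$. This proves (1.4) for $M$. The other conclusions follow from (1.4) as in Section 2. ∎

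## Concluding remarks

(i) The convex functions in Theorem 2(i) do occur. Let $q(t)=\max_{i\le k}(a_it+c_i)$ with all $c_i\ge0$. Let $\mu$ be uniform on $[0,1]$, and let $e$ be a centered function with values $\pm1$. Consider the bounded class of all functions $a_ie+c_ih$, where $h$ has finite support and $\sum_xh(x)^2\le1$. Then $\sqrt nM_n=q(\sqrt nL_n(e))$ almost surely. The functional $\Phi$ does not depend on the $c_i$ at laws $\nu\ll\mu$, so $K$ alone does not determine the limit law when differentiability fails.

(ii) Lemma 3 is proved by compactness, and we obtain no rates of convergence. When $\Phi$ is not differentiable, we prove the MDP only along subsequences, and the set $D$ may depend on the scale. Corollary 3 concerns essential limit points and does not identify the ordinary upper limit.

## References

[1] ARCONES, M. A. (2003). Moderate deviations of empirical processes. In *Stochastic Inequalities and Applications* 189–212. Birkhäuser, Basel.

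[2] ARCONES, M. A. and GINÉ, E. (1993). Limit theorems for $U$-processes. *Ann. Probab.* **21** 1494–1542.

[3] BENYAMINI, Y. and LINDENSTRAUSS, J. (2000). *Geometric Nonlinear Functional Analysis* **1**. Amer. Math. Soc., Providence.

[4] BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

[5] CHEN, X. and KATO, K. (2020). Jackknife multiplier bootstrap: finite sample approximations to the $U$-process supremum with applications. *Probab. Theory Related Fields* **176** 1097–1163.

[6] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** 1564–1597.

[7] DEL BARRIO, E. and LOUBES, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* **47** 926–951.

[8] DEMBO, A. and ZEITOUNI, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

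[9] DUBACH, V. (2023). Increasing subsequences of linear size in random permutations and the Robinson–Schensted tableaux of permutons. arXiv:2307.05768.

[10] EHRHARD, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53** 281–301.

[11] GAO, F. and ZHAO, X. (2011). Delta method in large deviations and moderate deviations for estimators. *Ann. Statist.* **39** 1211–1240.

[12] HAGHTALAB, N., ROUGHGARDEN, T. and SHETTY, A. (2021). Smoothed analysis with adaptive adversaries. In *Proc. 62nd IEEE Symposium on Foundations of Computer Science*.

[13] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[14] LEDOUX, M. (1992). Sur les déviations modérées des sommes de variables aléatoires vectorielles indépendantes de même loi. *Ann. Inst. H. Poincaré Probab. Statist.* **28** 267–280.

[15] SHAPIRO, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* **30** 169–186.

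[16] TALAGRAND, M. (1987). The Glivenko–Cantelli problem. *Ann. Probab.* **15** 837–870.

[17] WU, L. (1994). Large deviations, moderate deviations and LIL for empirical processes. *Ann. Probab.* **22** 17–27.
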